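\documentclass{article}

\usepackage[left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\lpr}{$\lambda\Pi/\mathcal{R}$}
\newcommand{\lra}{\hookrightarrow}
\newcommand{\pr}{\Rrightarrow}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Bool}{\mathbb{B}}
\newcommand{\Th}{\mathcal{N}}
\newcommand{\Dead}{\mathcal{D}}
\newcommand{\Type}{\mathsf{Type}}
\newcommand{\Kind}{\mathsf{Kind}}
\newcommand{\Set}{\mathit{Set}}
\newcommand{\El}{\mathit{El}}
\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\Prf}{\mathit{Prf}}
\newcommand{\tm}{\mathit{tm}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\oft}{\mathbin{\#}}
\newcommand{\imp}{\mathbin{\Rightarrow}}
\newcommand{\pair}{\mathsf{pair}}
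\newcommand{\mk}{\mathsf{mk}}
\newcommand{\fst}{\mathsf{fst}}
\newcommand{\snd}{\mathsf{snd}}
\newcommand{\refl}{\mathsf{refl}}
\newcommand{\test}{\mathsf{test}}
\newcommand{\run}{\mathsf{run}}
\newcommand{\tru}{\mathsf{true}}
\newcommand{\fls}{\mathsf{false}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\SFOL}{\mathtt{SFOL}}
\newcommand{\HFOL}{\mathtt{HFOL}_c}
\newcommand{\Test}{\mathtt{Test}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\lo}[1]{\lfloor #1\rfloor}
\newcommand{\hi}[1]{\lceil #1\rceil}

\begin{document}

\title{Surjective Pairing Is Not Always Conservative:\\
Limits of Dependent Pairs in a Logical Framework with Rewriting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Translations between logics can use dependent pairs to keep a term together with the proof of an invariant.
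Traversi\'e and Rabe encode such pairs in the $\lambda\Pi$-calculus modulo rewriting by the rules of surjective pairing, and they conjecture that these rules are confluent on typed terms.
Conversion in this framework is untyped, so their technique meets a question of Meyer and de Vrijer: is surjective pairing conservative over every $\lambda$-theory?

We answer this question negatively, with a consistent extensional $\lambda$-theory that surjective pairing makes inconsistent.
We then prove three results about the framework without $\eta$.
There is a consistent left-linear theory with one critical pair, terminating and confluent on typed terms, that loses both consistency and typed confluence when the pairs are added.
Over orthogonal, type-preserving and terminating extensions of soft-sorted logic, the pairs are conservative and the conjecture holds.
Finally, there is no theory morphism from the computational encoding of hard-sorted logic to soft-sorted logic with pairs.
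\end{abstract}

\section{Introduction}

\paragraph{Motivation and Related Work}
The $\lambda\Pi$-calculus modulo rewriting~\cite{CD07}, written \lpr, is the logical framework underlying Dedukti.
Traversi\'e and Rabe~\cite{TR25} equip it with theory morphisms and logical relations, and they use a morphism to translate hard-sorted logic into soft-sorted logic.
For this purpose they extend the target with a type of dependent pairs.
Up to a sort argument, its rewrite rules are the equations of \emph{surjective pairing}
\begin{equation}\label{eq:sp}
F\,(P\,x\,y)=x \qquad S\,(P\,x\,y)=y \qquad P\,(F\,z)\,(S\,z)=z. \tag{SP}
\end{equation}
They recommend such extensions as a general technique, state that theirs is conservative, and conjecture that the rules are confluent with $\beta$-reduction on typed terms~\cite[Section~5.2]{TR25}.
They also report that their morphism breaks down when the quantifier of the source is specified by a rewrite rule~\cite[Section~5.4]{TR25}.
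We investigate how far this technique reaches.

Klop~\cite{Klo80} showed that the rules \eqref{eq:sp} are not confluent with $\beta$-reduction on untyped terms.
Confluence does hold in several typed calculi~\cite{Pot81,CDC96}.
For dependent type theories with surjective pairing, Liu and Weirich~\cite{LW26} prove confluence on strongly normalizing terms, and Carneiro et al.~\cite{CCF26} prove injectivity of type constructors for a typed conversion.
These results concern fixed calculi.
In \lpr, the user chooses the other rewrite rules, and a conversion between well-typed terms may pass through ill-typed ones.

We therefore need to know what \eqref{eq:sp} implies in combination with other untyped equations.
De Vrijer~\cite{dV89} proved that \eqref{eq:sp} is conservative over $\beta$-conversion.
In Problem~5 of the RTA list~\cite{RTA5}, dated 1991, Meyer and de Vrijer asked the same for $\beta\eta$-conversion.
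They also asked whether conservativity fails for any $\lambda$-theory or any extension of combinatory logic.
St{\o}vring~\cite{Sto06} proved conservativity over $\beta\eta$.
The list records the general question as open, and we know of no later answer.

\paragraph{Contribution}
We prove four results. The last three concern \lpr{} without $\eta$.

Firstly, we answer the general question of Meyer and de Vrijer.
We give two equations between pure $\lambda$-terms that are consistent with $\beta\eta$-conversion but inconsistent with \eqref{eq:sp}.
The example also works for combinatory logic.

Secondly, we turn this example into a left-linear extension of soft-sorted logic with one critical pair.
The overlap has no well-typed instance.
The theory is consistent, type-preserving and terminating, and normal forms decide its conversion on well-typed terms.
After adding the pairs of~\cite{TR25}, every proposition is provable and confluence fails on well-typed terms.
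Thus the conjecture is false if the ambient theory is only required to behave well on typed terms.

Thirdly, we show that one critical pair is the minimum for such an example.
Over every orthogonal, type-preserving and terminating extension of soft-sorted logic, the pairs are conservative and preserve termination and typed confluence.
This proves the conjecture for the theory in which it was raised.

Fourthly, we show that the failure reported in~\cite[Section~5.4]{TR25} cannot be repaired by a better choice of parameters: no morphism between the two theories exists.

\paragraph{Overview}
Section~\ref{sec:prelim} recalls the framework and the pairs.
Sections~\ref{sec:untyped} and~\ref{sec:typed} give the untyped and the typed counterexample.
Section~\ref{sec:orth} treats orthogonal theories, and Section~\ref{sec:sort} applies its tools to sort erasure.

\section{The \texorpdfstring{$\lambda\Pi$}{lambdaPi}-Calculus Modulo Rewriting}
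\label{sec:prelim}

We use the presentation of~\cite[Section~2]{TR25}, without $\eta$.
Terms are objects, types, kinds, or $\Kind$, where
\[
M,N ::= c \mid x \mid \lambda x:A.\,M \mid M\,N \qquad
A,B ::= \kappa \mid \Pi x:A.\,B \mid \lambda x:A.\,B \mid A\,M \qquad
K ::= \Type \mid \Pi x:A.\,K.
\]
A theory declares object constants $c:A$, type constants $\kappa:K$, and rewrite rules $\ell\lra r$ between objects or between types.
A left-hand side is a constant applied to algebraic arguments, where an algebraic term is a variable or again of this form.
It contains all free variables of the right-hand side.
We write $\lra$ for one step of $\beta$-reduction or rewriting anywhere in a term, and $\equiv$ for the generated equivalence.
Both relations are defined on all terms, whether well typed or not.

The judgment $\Gamma\vdash_\T t:T$ has the usual LF rules for variables, constants, $\Type$, products, abstractions and applications.
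The rule for $\lambda x:A.\,t:\Pi x:A.\,T$ includes the premises that $A$ and $T$ are well formed.
The conversion rule replaces $T$ by any well-formed type or kind $T'\equiv T$.
A theory $\T$ is
\begin{itemize}
\item \emph{type-preserving} if $\Gamma\vdash_\T\ell\theta:T$ implies $\Gamma\vdash_\T r\theta:T$ for each of its rules,
\item \emph{terminating} if every well-typed term is strongly normalizing (SN),
\item \emph{confluent on typed terms} if any two reducts of a well-typed term have a common reduct,
\item \emph{orthogonal} if it is left-linear and has no critical pair, where partial applications count as subterms.
\end{itemize}

We use the following standard facts~\cite{Sai15,Bla20}.
Typing admits weakening, substitution and inversion, and the type of a well-typed term is $\Kind$ or well typed.
Say that \emph{products are injective} if $\Pi x:A.\,T\equiv\Pi x:A'.\,T'$ implies $A\equiv A'$ and $T\equiv T'$.
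A type-preserving theory with injective products has subject reduction.
In an orthogonal theory, $\lra$ is confluent on all terms~\cite{Klo80,KOR93}, so products are injective.

\begin{example}[Soft-Sorted Logic]
The theory $\SFOL$ of~\cite{TR25} consists of
\begin{gather*}
\tm,\Set,\Prop:\Type \qquad \Prf:\Prop\to\Type \qquad \#:\tm\to\Set\to\Type\\
{\imp}:\Prop\to\Prop\to\Prop \qquad \forall:\Pi a:\Set.\,(\Pi x:\tm.\,x\oft a\to\Prop)\to\Prop\\
\Prf\,(p\imp q)\lra\Prf\,p\to\Prf\,q \qquad \Prf\,(\forall\,a\,p)\lra\Pi x:\tm.\,\Pi h:x\oft a.\,\Prf\,(p\,x\,h).
\end{gather*}
An extension of $\SFOL$ is \emph{consistent} if no object has type $\Prf\,q$ in the context $q:\Prop$.
\end{example}

\begin{definition}[Adding Pairs]
For a theory $\T$ extending $\SFOL$, the theory $\T^\Sigma$ adds the fresh constants and rules
\begin{align*}
&\pair:\Set\to\Type\\
&\mk:\Pi a:\Set.\,\Pi x:\tm.\,x\oft a\to\pair\,a && \mk\,a\,(\fst\,a\,m)\,(\snd\,a\,m)\lra m\\
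&\fst:\Pi a:\Set.\,\pair\,a\to\tm && \fst\,a\,(\mk\,a\,x\,h)\lra x\\
&\snd:\Pi a:\Set.\,\Pi m:\pair\,a.\,(\fst\,a\,m)\oft a && \snd\,a\,(\mk\,a\,x\,h)\lra h.
\end{align*}
It is \emph{conservative} over $\T$ if $\Gamma\vdash_\T A:\Type$ and $\Gamma\vdash_{\T^\Sigma}M:A$ imply $\Gamma\vdash_\T N:A$ for some $N$.
\end{definition}

The theory $\SFOL^\Sigma$ is called $\SFOL'$ in~\cite{TR25}.
The typing rules make sense for $\T^\Sigma$ as it stands, and we never assume that it has injective products or subject reduction.

\section{A \texorpdfstring{$\lambda$}{lambda}-Theory Inconsistent with Surjective Pairing}
\label{sec:untyped}

In this section, terms are those of the untyped $\lambda$-calculus.
Barendregt~\cite{Bar74} proved that no $\lambda$-terms satisfy \eqref{eq:sp}.
We construct a theory that asserts this fact by equations.

\subsection{Formal Definition}

Let $\id=\lambda x.\,x$, $\tru=\lambda xy.\,x$, $\fls=\lambda xy.\,y$ and $\Omega=(\lambda x.\,x\,x)\,(\lambda x.\,x\,x)$.
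Given terms $0$ and $1$, we define six tests and their expected results:
\[
\begin{array}{rccccccc}
\vec t(p,f,s)&=&f\,(p\,0\,1),&f\,(p\,1\,0),&s\,(p\,0\,1),&s\,(p\,1\,0),&p\,(f\,0)\,(s\,0),&p\,(f\,1)\,(s\,1)\\
\vec b&=&0,&1,&1,&0,&0,&1.
\end{array}
\]
The six equations $\vec t(P,F,S)=\vec b$ are instances of \eqref{eq:sp}.

\begin{definition}\label{def:N}
Let $\delta$, $0$ and $1$ abbreviate $\Omega\,(\lambda xyz.\,x)$, $\Omega\,(\lambda xyz.\,y)$ and $\Omega\,(\lambda xyz.\,z)$.
The $\lambda$-theory $\Th$ is the least congruence on pure $\lambda$-terms that contains $\beta\eta$-conversion and all instances of
\[
\text{\upshape(N1)}\quad \delta\,\vec b=\id
\qquad\qquad
\text{\upshape(N2)}\quad \delta\ \vec t(p,f,s)\ \tru=\delta\ \vec t(p,f,s)\ \fls.
\]
\end{definition}

\subsection{Non-Conservativity Theorem}

\begin{theorem}[Non-Conservativity]\label{thm:untyped}\leavevmode
\begin{enumerate}
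\item $\Th$ does not equate distinct $\beta\eta$-normal forms. In particular, it is consistent.
\item If an extension of $\Th$, possibly with new constants, proves $\vec t(P,F,S)=\vec b$ for some terms $P,F,S$, then it proves every equation. In particular, $\Th$ is inconsistent with \eqref{eq:sp}.
\item Some consistent extension of combinatory logic by two equations is inconsistent with \eqref{eq:sp}.
\end{enumerate}
\end{theorem}

The work lies in the first item, for which we embed $\Th$ in a confluent system.
Giving $\Omega$ an arbitrary meaning is an idea of Jacopini~\cite{Jac75}, and doing so by an additional reduction rule goes back to Mitschke (see~\cite[Section~15.3]{Bar84}).

In the next two lemmas, $\delta$, $0$, $1$ and $\dagger$ are \emph{constants}.
Given a closed term $Z$ and a set $\Dead$ of six-tuples of terms, let $\to$ be the reduction generated by $\beta$, $\eta$ and
\[
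(\Omega)\ \ \Omega\to Z \qquad
(\delta)\ \ \delta\,\vec b\to\id \qquad
(\dagger)\ \ \delta\,\vec U\,V\to\delta\,\vec U\,\dagger\quad\text{for $\vec U\in\Dead$ and $V\in\{\tru,\fls\}$}.
\]

\begin{lemma}[Confluence]\label{lem:cr}
If $\Dead$ is closed under substitution and under $\to$-reduction of entries, and $\vec b\notin\Dead$, then $\to$ is confluent.
\end{lemma}

\begin{proof}
Let $\to_3$ be generated by the three displayed rules.
Since $\vec b\notin\Dead$, two distinct $\to_3$-redexes are disjoint, or one lies in an entry $U_i$ of the other.
In both cases the two steps can be permuted, so $\to_3$ is confluent.

Suppose $M\to_{\beta\eta}M_1$ and $M\to_3M_2$.
We find $M_3$ such that $M_1\to_3^*M_3$ and $M_2$ reaches $M_3$ in at most one $\beta\eta$-step.
This is clear for disjoint redexes.
\begin{itemize}
\item Suppose the $\beta\eta$-redex is a subterm of the $\to_3$-redex.
Either both are the same occurrence of $\Omega$, so that $M_1=M$, or the $\beta\eta$-redex lies in some $U_i$ and the steps can be permuted.
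\item Suppose the $\to_3$-redex is a proper subterm of the $\beta\eta$-redex.
It is an application whose last argument is closed.
Hence it lies in $N$ or $N'$ for a $\beta$-redex $(\lambda x.\,N)\,N'$, and in $N$ for an $\eta$-redex $\lambda x.\,N\,x$.
Its copies in $M_1$ are substitution instances of it, and we contract them all.
The $\beta\eta$-redex survives in $M_2$, because $\to_3$ does not change free variables, and contracting it gives the same term.
\end{itemize}
Thus $\to_3^*$ and $\to_{\beta\eta}^*$ commute.
The union of two commuting confluent relations is confluent by the Hindley--Rosen lemma~\cite[Section~3.3]{Bar84}.
\end{proof}

Now take $Z=\lambda k.\,k\,\delta\,0\,1$.
Let $\rightsquigarrow$ be generated by $\beta$, $\eta$, $(\Omega)$, $(\delta)$ and the unconditional steps $\tru\rightsquigarrow\dagger$ and $\fls\rightsquigarrow\dagger$.
Let $\Dead$ consist of all entrywise $\rightsquigarrow^*$-reducts of the tuples $\vec t(P,F,S)$, for arbitrary terms $P,F,S$.
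The relation $\rightsquigarrow$ contains $\to$ and is closed under substitution, so $\Dead$ has both closure properties of Lemma~\ref{lem:cr}.

\begin{lemma}[Undefinability]\label{lem:undef}
$\vec b\notin\Dead$.
\end{lemma}

\begin{proof}
Suppose $\vec t(P,F,S)\rightsquigarrow^*\vec b$.

We first remove the steps that produce $\dagger$.
Write $M\succeq N$ if $N$ results from $M$ by replacing some subterms $\tru$ or $\fls$ by $\dagger$.
This relation preserves free variables and is compatible with substitution.
Let $M\succeq N\rightsquigarrow N'$.
If the step replaces $\tru$ or $\fls$ by $\dagger$, then $M\succeq N'$.
Otherwise $M$ has a redex for the same rule at the same position, since no left-hand side mentions $\dagger$, and contracting it gives some $M'\succeq N'$.
As $M\succeq b_i$ implies $M=b_i$, the tuple $\vec t(P,F,S)$ reduces to $\vec b$ by $\beta$, $\eta$, $(\Omega)$ and $(\delta)$ alone.

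Next we replace $\delta$ by $\lambda u_1\ldots u_6.\,\id$ everywhere, which turns $Z$ into a closed term $Z_0$ and $(\delta)$-steps into $\beta$-steps.
We obtain $\delta$-free terms, again called $P,F,S$, with $\vec t(P,F,S)\to_0^*\vec b$.
Here $\to_0$ is generated by $\beta$, $\eta$ and $\Omega\to Z_0$.
It is confluent on $\delta$-free terms, by Lemma~\ref{lem:cr} for $Z_0$ and the empty set of tuples.

Substituting the constants $0$ and $1$ for free variables creates no $\to_0$-redex.
So if $\sigma$ is such a substitution and $M\sigma\to_0^*N$, then $M\to_0^*N'$ with $N'\sigma=N$.
Suppose that $M\sigma\to_0^*0$ and $M\sigma'\to_0^*1$.
The two lifted reductions end in variables or constants, which coincide by confluence.
Hence $M$ reduces to a variable $z$ with $z\sigma=0$ and $z\sigma'=1$.
Applying this to the three pairs of tests, with fresh variables $x$ and $y$, gives
\[
F\,(P\,x\,y)\to_0^*x,\qquad S\,(P\,x\,y)\to_0^*y,\qquad P\,(F\,x)\,(S\,y)\to_0^*z\ \text{ for some }z\in\{x,y\}.
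\]
If $z=x$, applying $S$ to the last reduction shows that $S\,y$ and $S\,x$ are $\to_0$-convertible.
If $z=y$, applying $F$ shows the same for $F\,x$ and $F\,y$.
In both cases, substituting $P\,0\,0$ for $x$ and $P\,1\,1$ for $y$ makes $0$ and $1$ convertible.
This contradicts confluence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:untyped}]
By Lemmas~\ref{lem:cr} and~\ref{lem:undef}, $\to$ is confluent.
The three abbreviations of Definition~\ref{def:N} reduce to the constants of the same names.
Then (N1) holds by $(\delta)$, and both sides of (N2) reduce to $\delta\ \vec t(p,f,s)\ \dagger$.
So terms equal in $\Th$ have a common $\to$-reduct.
A pure $\beta\eta$-normal form is $\to$-normal, which proves the first item.

If $\vec t(P,F,S)=\vec b$, then
\[
\tru=\delta\,\vec b\ \tru=\delta\ \vec t(P,F,S)\ \tru=\delta\ \vec t(P,F,S)\ \fls=\delta\,\vec b\ \fls=\fls,
\]
and hence $M=\tru\,M\,N=\fls\,M\,N=N$ for all $M$ and $N$.

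For the third item, replace $\delta$, $0$, $1$, $\id$, $\tru$ and $\fls$ in (N1) and (N2) by their translations into combinators.
The resulting equations hold in the term model of $\Th$, which is a nontrivial combinatory algebra.
The calculation above never rewrites under a binder, so it is valid in combinatory logic.
\end{proof}

\section{A Counterexample with One Critical Pair}
\label{sec:typed}

In this section, we realize $\Th$ in \lpr.
The equation (N1) becomes a rewrite rule.
The equation (N2) becomes a critical pair that typing hides.

\subsection{Formal Definition}

\begin{definition}
Write $\Bool$ for $\iota\to\iota\to\iota$, and annotate the binders of $\tru$ and $\fls$ with $\iota$.
The theory $\Test$ extends $\SFOL$ with
\begin{align*}
&\iota:\Type \qquad 0,1:\iota \qquad \Eq:\iota\to\iota\to\Type \qquad \refl:\Pi z:\iota.\,\Eq\,z\,z\\
&\test:\Pi x,y:\iota.\,\Eq\,x\,y\to\iota\to\iota\to\iota\to\iota\to\iota\to\iota\to\Bool\to\Bool\\
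&\run:\Pi x,y:\iota.\,\Eq\,x\,y\to\Bool\to(\iota\to\iota)\to(\iota\to\iota)\to\Bool\\[1ex]
&\test\,x\,y\,e\ \vec b\ v\lra v \tag{R1}\\
&\run\,x\,y\,(\refl\,z)\,p\,f\,s\lra\test\,x\,y\,(\refl\,z)\ \vec t(p,f,s)\ \tru \tag{R2}\\
&\run\,0\,1\,e\,p\,f\,s\lra\test\,0\,1\,e\ \vec t(p,f,s)\ \fls. \tag{R3}
\end{align*}
\end{definition}

The rule (R2) is the linearization of a rule for $\run\,z\,z\,(\refl\,z)$, following the practice recommended in~\cite[Remark~1]{TR25}.
All rules are left-linear.
The only critical pair comes from the overlap $\run\,0\,1\,(\refl\,z)\,p\,f\,s$ of (R2) and (R3).
This term has two normal forms, so $\Test$ is not confluent on untyped terms.

\subsection{Collapse Theorem}

\begin{theorem}[Collapse]\label{thm:typed}
In \lpr{} without $\eta$, the following hold.
\begin{enumerate}
\item $\Test$ is type-preserving, terminating, confluent on typed terms and consistent.
It has subject reduction, its overlap has no well-typed instance, and two well-typed terms are convertible if and only if they have the same normal form.
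\item $\Test^\Sigma$ is inconsistent.
It has a well-typed term with two reducts, both reached by $\beta$ and the pairing rules, that have no common reduct.
\end{enumerate}
\end{theorem}

\begin{remark}
With non-left-linear rules, untyped conversion can collapse without any pairs, as Breazu-Tannen observed~\cite{BT88}.
This happens for the group theory of~\cite[Example~3]{TR25}: an untyped fixed point $Y\equiv x\times Y$ gives $1\equiv Y\times\mathsf{inv}\,Y\equiv x\times(Y\times\mathsf{inv}\,Y)\equiv x$.
The first item shows that $\Test$ has no such defect.
\end{remark}

The first item rests on three lemmas, in which all conversions are those of $\Test$.

\begin{lemma}[Failure of the Tests]\label{lem:fail}
There are no objects $P,F,S$ with $\vec t(P,F,S)\equiv\vec b$.
\end{lemma}

\begin{proof}
We map objects to pure $\lambda$-terms, using the abbreviations of Definition~\ref{def:N}.
Drop the type annotations, keep $0$ and $1$, send $\test$ to $\lambda xye.\,\delta$, send $\run$ to $\lambda xyepfs.\,\delta\ \vec t(p,f,s)\ \tru$, and send the other constants to $\id$.
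Then (R1) holds in $\Th$ by (N1), (R2) holds by $\beta$, and (R3) holds by (N2).
So convertible objects have equal images in $\Th$.
The claim follows from the first two items of Theorem~\ref{thm:untyped}.
\end{proof}

\begin{lemma}[Completion]\label{lem:compl}
Let $\lra_4$ extend $\lra$ with the rule
\[
\test\,0\,1\,(\refl\,Z)\,\vec U\,\fls\lra\test\,0\,1\,(\refl\,Z)\,\vec U\,\tru
\quad\text{if $\vec U\equiv\vec t(P,F,S)$ for some $P,F,S$.}\tag{R4}
\]
Then $\lra_4$ generates $\equiv$ and is confluent on all terms.
\end{lemma}

\begin{proof}
Both sides of (R4) are convertible to $\run\,0\,1\,(\refl\,Z)\,P\,F\,S$, which gives the first claim.

For confluence we follow Takahashi~\cite{Tak95}.
Let $\pr$ be parallel reduction.
It is reflexive and closed under term constructors, and it may contract a redex while reducing in parallel the terms matched by its variables.
It is compatible with substitution, since the condition of (R4) is stable under substitution.
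Let $t^\star$ be the complete development of $t$, where (R2) has priority over (R3).
It suffices to show, by induction on $t$, that $t\pr u$ implies $u\pr t^\star$.

The rules are left-linear, and the condition of (R4) is stable under reduction.
So the usual argument covers every redex whose pattern overlaps no other redex.
By Lemma~\ref{lem:fail}, (R1) and (R4) never overlap.
The only remaining case is $t=\run\,0\,1\,(\refl\,Z)\,P\,F\,S$, with
$t^\star=\test\,0\,1\,(\refl\,Z^\star)\ \vec t(P^\star,F^\star,S^\star)\ \tru$.
For some parallel reducts $Z',P',F',S'$, the term $u$ is
\[
\run\,0\,1\,(\refl\,Z')\,P'\,F'\,S'
\qquad\text{or}\qquad
\test\,0\,1\,(\refl\,Z')\ \vec t(P',F',S')\ V\ \text{ with }V\in\{\tru,\fls\}.
\]
By the induction hypothesis, $u\pr t^\star$, using (R2) in the first case, congruence if $V=\tru$, and (R4) if $V=\fls$.
\end{proof}

It follows that products and $\Eq$ are injective and that $0\not\equiv1$.
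Moreover, a type headed by a constant other than $\Prf$, or of the form $\Prf\,(x\,\vec N)$, keeps its head under $\lra_4$.
Such a type is therefore not convertible to a product, nor to such a type with another head.

\begin{lemma}[Termination]\label{lem:sn}
$\Test$ is terminating.
\end{lemma}

\begin{proof}
We use Tait's reducibility method, treating $\Prop$ as a predicative universe in the manner of Martin-L\"of.
First for $i=0$ and then for $i=1$, we inductively define a partial map $\sem{\cdot}_i$ from types to sets of objects.
\begin{itemize}
\item[(a)] If $A$ is convertible neither to $\Prop$ nor to a product, then $\sem A_i$ is the set of SN objects.
\item[(b)] If $A\equiv\Pi x:B.\,C$, if $\sem B_i$ is defined, and if $\sem{C[x\leftarrow N]}_i$ is defined for all $N\in\sem B_i$, then $\sem A_i$ is the set of all $M$ with $M\,N\in\sem{C[x\leftarrow N]}_i$ for all $N\in\sem B_i$.
\item[(c)] If $i=1$ and $A\equiv\Prop$, then $\sem A_1$ is the set of all $M$ such that $\Prf\,M$ is SN and $\sem{\Prf\,M}_0$ is defined.
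\end{itemize}
By the consequences of Lemma~\ref{lem:compl}, these maps are single-valued.
They are invariant under conversion, and $\sem\cdot_1$ extends $\sem\cdot_0$.
We write $\sem\cdot$ for $\sem\cdot_1$.
For kinds, $\sem\Type$ is the set of SN types $A$ such that $\sem A$ is defined, and products are treated as in (b).

By induction on its definition, each $\sem A$ has the following properties.
\begin{itemize}
\item[(S1)] Its elements are SN.
\item[(S2)] It contains $x\,\vec N$ whenever the $\vec N$ are SN.
\item[(S3)] It contains $(\lambda x:B.\,t)\,N\,\vec N$ whenever it contains $t[x\leftarrow N]\,\vec N$ and $B,N$ are SN.
\end{itemize}
Cases (a) and (b) are standard.
In case (c), (S2) holds because (a) applies to $\Prf\,(x\,\vec N)$.
For (S3), definedness is invariant under conversion, and no rule applies at the root of $\Prf\,((\lambda x:B.\,t)\,N\,\vec N)$ before the displayed redex is contracted.
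The interpretations of kinds likewise satisfy (S1) and (S3) and are invariant under conversion.

Next, the type or kind of each constant has an interpretation, by (a)--(c), and we check that it contains the constant.
For $\Prf$ this is (c).
It is immediate for the remaining constants other than $\imp$, $\forall$, $\test$ and $\run$.
For these four, take arguments in the interpretations of their domains.
The arguments are SN, so an infinite reduction of any of the following terms would have to apply a rule at the head.
\begin{itemize}
\item From $\Prf\,(M\imp N)$ or $\Prf\,(\forall\,M\,P)$, this yields a reduct of $\Prf\,M\to\Prf\,N$ or of $\Pi x:\tm.\,\Pi h:x\oft M.\,\Prf\,(P\,x\,h)$.
By the assumptions on the arguments, these products are SN and $\sem\cdot_0$ is defined on them.
\item From $\test\,X\,Y\,E\,\vec U\,V\,N_1\,N_2$, it yields a reduct of $V\,N_1\,N_2$, which is SN.
\item From $\run\,X\,Y\,E\,P\,F\,S\,N_1\,N_2$, it yields a reduct of $\test\,X\,Y\,E\ \vec t(P,F,S)\ V\,N_1\,N_2$ with $V\in\{\tru,\fls\}$.
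This is SN by the previous case, since the tests lie in $\sem\iota$ and $V\in\sem\Bool$.
\end{itemize}

Call $\theta$ valid for $\Gamma$ if $x\theta\in\sem{A\theta}$ for all $x:A$ in $\Gamma$.
By induction on $\Gamma\vdash t:T$, for every valid $\theta$, either $T=\Kind$ and $t\theta$ is an SN kind with an interpretation, or $\sem{T\theta}$ is defined and contains $t\theta$.
Products use (S2) and (b), abstractions use (S3), applications use (b), and conversions use invariance.
The identity substitution is valid by (S2) and induction on $\Gamma$, so (S1) concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:typed}]
\emph{First item.}
By inversion and injectivity of products, the arguments in a well-typed instance of a left-hand side have the declared types.
For each of the five rules, this gives the right-hand side the same type.
So $\Test$ is type-preserving and has subject reduction.
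The same argument applies to its proper initial segments, which are orthogonal, so $\Test$ is also well formed in the sense of~\cite{TR25}.

If $\refl\,Z$ had type $\Eq\,0\,1$, we would get $0\equiv Z\equiv1$.
Hence a well-typed term contains no instance of the overlap and no (R4)-redex.
By subject reduction and Lemma~\ref{lem:compl}, convertible well-typed terms have a common $\lra$-reduct.
Together with Lemma~\ref{lem:sn}, this gives typed confluence and the claim about normal forms.

If $\Prf\,q$ were inhabited in the context $q:\Prop$, it would have a normal inhabitant.
This cannot be an abstraction, since $\Prf\,q$ is not convertible to a product.
So it is $q$ or a constant, applied to arguments.
Its type is then convertible to a product or to a type headed by $\Prop$, $\iota$ or $\Eq$, and $\Prf\,q$ is not.

\emph{Second item.}
Let $a$ be a variable, and put $P=\mk\,a$, $F=\fst\,a$ and $S=\snd\,a$.
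The pairing rules reduce $\vec t(P,F,S)$ to $\vec b$.
So the ill-typed term $\run\,0\,1\,(\refl\,0)\,P\,F\,S$ reduces both to $\tru$ and to $\fls$, and any two objects are convertible.
In particular $q\equiv q\imp q$, so the type $D=\Prf\,q$ satisfies $D\equiv D\to D$.
Thus $\lambda x:D.\,x$ has type $D$, and $\Test^\Sigma$ is inconsistent.

We can now type a variant of Klop's counterexample~\cite{Klo80,CH94}.
Work in the context $q:\Prop$, $a:\Set$, $k:D\to\pair\,a$, $g:\pair\,a\to D$, and annotate all binders with $D$.
Define
\begin{gather*}
d(M,N)=g\,(\mk\,a\,(\fst\,a\,(k\,M))\,(\snd\,a\,(k\,N))) \qquad e(M)=g\,(k\,M)\\
W=\lambda xy.\,y\,(x\,x\,y) \qquad C=W\,W\,(\lambda cx.\,d(x,c\,x)) \qquad Y=W\,W\,C \qquad X=e(C\,Y).
\end{gather*}
The terms of type $D$ are closed under application, abstraction, $d$ and $e$, so $C\,Y$ has type $D$.
We have $Y\lra^*C\,Y$, and $C\,M$ reduces to $d(M,C\,M)$ by head $\beta$-steps.
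Hence
\[
C\,Y\lra^*d(Y,C\,Y)\lra^*d(C\,Y,C\,Y)\lra X
\qquad\text{and}\qquad
C\,Y\lra^*C\,(C\,Y)\lra^*C\,X.
\]
Suppose that $X$ and $C\,X$ have a common reduct, and take one of minimal size.
As a reduct of $X$, it has the form $e(Q)$.
Any reduction from $(\lambda x.\,M)\,N\,\vec N$ to $e(Q)$ contracts the head redex at some point, so $M[x\leftarrow N]\,\vec N$ also reduces to $e(Q)$.
Therefore $d(X,C\,X)\lra^*e(Q)$.
Since $g$, $k$ and $a$ are variables, this reduction must make the two arguments of $d$ equal and then apply the rule for $\mk$.
So $Q$ is a smaller common reduct of $X$ and $C\,X$, a contradiction.
\end{proof}

\section{Pairs over Orthogonal Theories}
\label{sec:orth}

In this section, we show that the critical pair of $\Test$ cannot be avoided.

\begin{theorem}[Conservativity]\label{thm:orth}
In \lpr{} without $\eta$, let $\T$ be an orthogonal, type-preserving and terminating extension of $\SFOL$.
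Then $\T^\Sigma$ is terminating, confluent on typed terms, and conservative over $\T$.
\end{theorem}

The theory $\SFOL$ is orthogonal and type-preserving, and it is terminating by Lemma~\ref{lem:sn}.

\begin{corollary}
Without $\eta$, the theory $\SFOL'$ of~\cite{TR25} is terminating, confluent on typed terms, and conservative over $\SFOL$.
\end{corollary}

Fix $\T$ as in the theorem.
We want to split each pair into two terms of $\T$.
The obstacle is that a conversion may pass through terms in which pairs are nested or used as functions, and such terms cannot be split in two.
We therefore first split \emph{every} object into infinitely many components, which needs no typing.
Afterwards we keep one or two components of each well-typed object.

\subsection{Wide Terms}

Interleaving is a surjective pairing on infinite sequences; this is the familiar example of a J\'onsson--Tarski algebra.
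We build it into the syntax.
As in St{\o}vring's proof~\cite{Sto06}, pairing will commute with abstraction and application.

\emph{Wide terms} are the well-founded trees given by
\[
M::=x_n\mid c_n\mid\lambda x:A.\,M\mid M\,\bN \qquad
A,B::=\kappa\mid\Pi x:A.\,B\mid\lambda x:A.\,B\mid A\,\bN \qquad
K::=\Type\mid\Pi x:A.\,K.
\]
Here $n\in\mathbb N$, $c$ is an object constant of $\T$, $\kappa$ is a type constant of $\T^\Sigma$, and $\bN=(N_0,N_1,\ldots)$ is an infinite sequence of wide objects.
A binder for the name $x$ binds all $x_n$, and $[x\leftarrow\bN]$ replaces each $x_n$ by $N_n$.
We take uncountably many names, so that fresh ones always exist.

\begin{definition}[Components]
For an object, type or kind $t$ of $\T^\Sigma$, we define wide terms $t^n$, writing $N^\bullet$ for $(N^0,N^1,\ldots)$:
\begin{gather*}
x^n=x_n \qquad c^n=c_n \qquad \kappa^n=\kappa \qquad \Type^n=\Type \qquad (t\,N)^n=t^n\,N^\bullet\\
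(\lambda x:A.\,t)^n=\lambda x:A^0.\,t^n \qquad (\Pi x:A.\,t)^n=\Pi x:A^0.\,t^n\\
\begin{aligned}
\fst^n&=\lambda a:\Set.\,\lambda m:(\pair\,a)^0.\,m_{2n} &\quad \mk^{2n}&=\lambda a:\Set.\,\lambda x:\tm.\,\lambda h:(x\oft a)^0.\,x_n\\
\snd^n&=\lambda a:\Set.\,\lambda m:(\pair\,a)^0.\,m_{2n+1} & \mk^{2n+1}&=\lambda a:\Set.\,\lambda x:\tm.\,\lambda h:(x\oft a)^0.\,h_n.
\end{aligned}
\end{gather*}
\end{definition}

For types and kinds, $t^n$ does not depend on $n$.
By induction, $(t[x\leftarrow N])^n=t^n[x\leftarrow N^\bullet]$.

Let $\ell=\gamma\,\ell_1\ldots\ell_k$ be a linear algebraic term of $\T$ with head constant $\gamma$.
A wide term \emph{matches $\ell$ at index $n$ with $\theta$} if it has the form $\gamma^n\,\bN_1\ldots\bN_k$ and, for each $j$,
\begin{itemize}
\item either $\ell_j$ is a variable $x$ and $\theta(x)=\bN_j$,
\item or $\ell_j$ is not a variable, and entry $0$ of $\bN_j$ matches $\ell_j$ at index $0$ with $\theta$. The other entries are ignored.
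\end{itemize}
Parallel reduction $\pr$ on wide terms is the least reflexive relation that is closed under all constructors, acting entrywise on sequences, and satisfies:
\begin{itemize}
\item $(\lambda x:A.\,t)\,\bN\pr t'[x\leftarrow\bN']$ if $t\pr t'$ and $\bN\pr\bN'$,
\item $u\pr r^n\theta'$ if $\ell\lra r$ is a rule of $\T$, $u$ matches $\ell$ at index $n$ with $\theta$, and $\theta\pr\theta'$.
\end{itemize}
There are no rules for pairs. We write $\approx$ for the equivalence generated by $\pr$.

\begin{lemma}[Conversion]\label{lem:wide}
The relation $\pr$ is confluent. If $t\equiv u$ in $\T^\Sigma$, then $t^n\approx u^n$ for all $n$.
\end{lemma}

\begin{proof}
Matching is stable under substitution.
So, by induction on derivations, $t\pr t'$ and $\theta\pr\theta'$ imply $t\theta\pr t'\theta'$.
Two linear algebraic terms with disjoint variables that are matched by the same wide term are unifiable.
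By orthogonality, a wide redex is therefore a redex for only one rule, and none of its proper subterms at a non-variable position of the pattern is a redex.
Consequently, if $u$ matches $\ell$ with $\theta$ and $u\pr u'$ does not contract the root, then $u'$ matches $\ell$ at the same index with some $\theta'$ such that $\theta\pr\theta'$.
Define the complete development $t^\star$ by well-founded recursion.
These facts give, by well-founded induction on $t$, that $t\pr u$ implies $u\pr t^\star$.
Confluence follows.

For the second claim, we show that $t\lra u$ implies $t^n\pr^5u^n$ for all $n$.
The bound does not depend on $n$, so this property passes from a subterm to the whole term, and it suffices to treat root steps.
A $\beta$-step or a step of $\T$ takes one parallel step.
For the pairing rules, we have
\begin{gather*}
(\fst\,M\,(\mk\,M\,X\,H))^n\pr^2(\mk\,M\,X\,H)^{2n}\pr^3X^n,\\
(\mk\,M\,(\fst\,M\,N)\,(\snd\,M\,N))^{2n}\pr^3(\fst\,M\,N)^n\pr^2N^{2n},
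\end{gather*}
and symmetrically for $\snd$ and the odd indices.
\end{proof}

\subsection{Reading Back}

We need just enough typing to know which components to keep.
\emph{Shapes} are generated from $o$ and $\pi$ by $\to$, subject to the equation $o\to o=o$.
The constructor $\to$ remains injective.
The \emph{width} $|\tau|$ is $2$ if $\tau=\sigma_1\to\cdots\to\sigma_k\to\pi$ for some $k\geq0$, and $1$ otherwise.
The shape $\tau^-$ results from replacing this final $\pi$, if any, by $o$.

The \emph{skeleton} of an ordinary or wide type or kind is given by $\sk(\pair)=\pi$, by $\sk(\Type)=\sk(\kappa)=o$ for $\kappa\neq\pair$, and by
\[
\sk(\Pi x:A.\,t)=\sk(A)\to\sk(t) \qquad \sk(\lambda x:A.\,B)=\sk(B) \qquad \sk(A\,N)=\sk(A).
\]
The skeleton ignores objects and equals $o$ on all types and kinds of $\T$.
Hence it is invariant under substitution, $\equiv$, $\pr$ and taking components.
A type $A$ is \emph{double} if $|\sk(A)|=2$.

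Suppose that shapes are assigned to the free variables.
A variable declared with type $A$, by a context or a binder, is always assigned $\sk(A)$.
An ordinary term then has at most one \emph{shape}, defined as follows.
\begin{itemize}
\item A variable has its assigned shape. The constant $\mk$ has shape $o\to o\to o\to\pi$, and $\fst$ and $\snd$ have shape $o\to\pi\to o$. All other constants and $\Type$ have shape $o$.
\item If $A$ has shape $o$ and $t$ has shape $\tau$, then $\lambda x:A.\,t$ has shape $\sk(A)\to\tau$. If $A$ and $t$ have shape $o$, then so does $\Pi x:A.\,t$.
\item If $t$ has shape $\sigma\to\tau$ and $N$ has shape $\sigma$, then $t\,N$ has shape $\tau$.
\end{itemize}
For example, the type $\pair\,a$ has shape $o$ and skeleton $\pi$, and its inhabitants have shape $\pi$.
For wide terms, the second clause is the same, and the other two become the following.
\begin{itemize}
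\item If $x$ is assigned $\sigma$ and $i<|\sigma|$, then $x_i$ has shape $\sigma^-$. The terms $c_0$, $\kappa$ and $\Type$ have shape $o$.
\item If $t$ has shape $\sigma\to\tau$ and $N_i$ has shape $\sigma^-$ for all $i<|\sigma|$, then $t\,\bN$ has shape $\tau$. The other entries of $\bN$ are arbitrary.
\end{itemize}

Every term of $\T$ has shape $o$ when its variables do.
Shapes are preserved by substitutions that respect the assignment.
By induction on derivations, if $\Gamma\vdash_{\T^\Sigma}t:T$ with $T\neq\Kind$, then $t$ has shape $\sk(T)$ and $T$ has shape $o$; well-typed kinds also have shape $o$.
The conversion case uses the invariance of $\sk$.
By induction on terms, if $t$ has shape $\tau$ and $i<|\tau|$, then $t^i$ has shape $\tau^-$.

The following translation turns a double type into a type and a predicate on it.
Its clauses are modelled on the mutually recursive translation of~\cite{Tra24} and on the partial logical relations of~\cite{RR21}.

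\begin{definition}[Read-Back]
For a wide term $t$ that has a shape, we define a term $\lo t$ of $\T$. If $t$ is a double type, we also define $\hi t$.
\begin{align*}
\lo\pair&=\lambda a:\Set.\,\tm & \hi\pair&=\lambda a:\Set.\,\lambda z:\tm.\,z\oft a\\
\lo{t\,\bN}&=\lo t\,\lo\bN & \hi{A\,\bN}&=\hi A\,\lo\bN\\
\lo{\lambda x:A.\,t}&=\lambda\lo{x:A}.\,\lo t & \hi{\lambda x:A.\,B}&=\lambda\lo{x:A}.\,\hi B\\
\lo{\Pi x:A.\,t}&=\Pi\lo{x:A}.\,\lo t & \hi{\Pi x:A.\,B}&=\lambda z:\lo{\Pi x:A.\,B}.\,\Pi\lo{x:A}.\,\hi B\,(z\,\bar x)
\end{align*}
Moreover $\lo{c_0}=c$, and $\lo\cdot$ fixes the variables $x_i$, the other type constants and $\Type$.
The list $\lo\bN$ consists of the $\lo{N_i}$ for $i<|\sigma|$, where $\sigma\to\tau$ is the shape of the applied term.
The context $\lo{x:A}$ is $x_0:\lo A$, followed by $x_1:\hi A\,x_0$ if $A$ is double, and $\bar x$ lists its variables.
\end{definition}

For an ordinary term $t$ with a shape, we put $\lo t=\lo{t^0}$.
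We put $\hi A=\hi{A^0}$ for a double type, and $\hi M=\lo{M^1}$ for an object whose shape has width $2$.
Contexts are translated entry by entry, and $\lo\Kind=\Kind$.
We identify $x_0$ with $x$, so that $\lo\cdot$ fixes the terms and contexts of $\T$.
If $x$ is assigned $\sigma$ and $N_i$ has shape $\sigma^-$ for all $i<|\sigma|$, an induction on $t$ gives
\begin{equation}\label{eq:subst}
\lo{t[x\leftarrow\bN]}=\lo t[\bar x\leftarrow\lo\bN],\qquad\text{and likewise for }\hi\cdot.
\end{equation}

\begin{lemma}[Simulation]\label{lem:sim}
Let $t$ have a shape. Each conclusion below about $\lo\cdot$ also holds for $\hi\cdot$ when $\hi t$ is defined.
\begin{enumerate}
\item If $t$ is wide and $t\pr u$, then $u$ has the same shape and $\lo t\lra^*\lo u$ in $\T$.
\item If $t$ is wide, $t\approx u$ and $u$ has a shape, then $\lo t\equiv\lo u$ in $\T$.
\item If $t$ is ordinary and $t\lra u$ in $\T^\Sigma$, then $u$ has the same shape and $\lo t\lra^+\lo u$ in $\T$.
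\end{enumerate}
\end{lemma}

\begin{proof}
We prove the first item by induction on $t\pr u$.
The congruence cases use the invariance of skeletons.
A $\beta$-contraction becomes one or two $\beta$-steps by \eqref{eq:subst}.
Suppose that $t$ matches $\ell$ at index $n$ with $\theta$, and that $u=r^n\theta'$.
Since $t$ has a shape, its head is $c_0$ or a type constant of $\T$, and we may take $n=0$.
The head has shape $o$, so only entry $0$ of each argument is read back, and this entry has shape $o$.
The same holds at each level of the pattern.
Hence $\lo t=\ell\theta_0$, where $\theta_0(x)=\lo{\theta(x)_0}$.
Define $\theta_0'$ from $\theta'$ in the same way.
The induction hypothesis and \eqref{eq:subst} give $\lo t\lra r\theta_0\lra^*r\theta'_0=\lo u$, and $u$ has shape $o$.
In this case $t$ is not a double type.

The second item follows from the first and the confluence of $\pr$.

For the third item, a $\beta$-step or a step of $\T$ at the root is treated as above, and it yields at least one step.
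The pairing rules preserve shapes by inspection, and they are simulated by the $\beta$-reductions
\[
\lo{\mk\,M\,X\,H}\lra^+\lo X \qquad \hi{\mk\,M\,X\,H}\lra^+\lo H \qquad \lo{\fst\,M\,N}\lra^+\lo N \qquad \lo{\snd\,M\,N}\lra^+\hi N.
\]
For a step below the root, we use induction.
Both $\lo t$ and $\hi t$ are built from translations of the immediate subterms of $t$, in a way that depends only on their shapes and skeletons, and each immediate subterm is used at least once.
\end{proof}

\subsection{Judgment Preservation}

\begin{lemma}[Judgment Preservation]\label{lem:judg}
Let $\Gamma\vdash_{\T^\Sigma}t:T$.
\begin{enumerate}
\item We have $\lo\Gamma\vdash_\T\lo t:\lo T$.
\item If $t$ is an object and $T$ is double, then $\lo\Gamma\vdash_\T\hi t:\hi T\,\lo t$.
\item If $t$ is a double type and $T=\Pi\Delta.\,\Type$, then $\lo\Gamma\vdash_\T\hi t:\Pi\lo\Delta.\,\lo t\,\bar\Delta\to\Type$, where $\bar\Delta$ lists the variables of $\lo\Delta$.
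\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on derivations, showing at the same time that $\lo\Gamma$ is well formed.
Recall that $\T$ is confluent and has subject reduction.
\begin{itemize}
\item \underline{Contexts}: If $A$ has kind $\Type$, then $\lo A:\Type$, and $\hi A:\lo A\to\Type$ when $A$ is double. So $\lo{x:A}$ is well formed.
\item \underline{Variables, $\Type$, constants of $\T$}: These are immediate, since $\lo\cdot$ fixes the terms of $\T$.
\item \underline{New constants}: The claims for $\pair$ hold by inspection.
Let $\Xi$ be $a:\Set,\,x:\tm,\,h:x\oft a$.
Up to $\beta$-steps in annotations, $\lo\mk$ and $\lo\fst$ are $\lambda\Xi.\,x$, while $\hi\mk$ and $\lo\snd$ are $\lambda\Xi.\,h$.
The required types are well formed and $\beta$-reduce to $\Pi\Xi.\,\tm$ and $\Pi\Xi.\,x\oft a$, respectively.
\item \underline{Products}: The first item follows by one or two product rules.
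If $B$ is double and $z:\lo{\Pi x:A.\,B}$, then $z\,\bar x:\lo B$ and $\hi B\,(z\,\bar x):\Type$, which gives the third item.
\item \underline{Abstractions}: We abstract the induction hypotheses for the body over $\lo{x:A}$.
This gives the first item, and it gives the other two up to $\beta$-conversion of the type or kind.
The required type or kind is well formed by the first item and the argument for products.
\item \underline{Applications}: Let $u:\Pi x:A.\,U$ and $N:A$.
By the induction hypothesis, the list $\lo{N^\bullet}$ is a well-typed instance of $\lo{x:A}$.
We apply $\lo u$, and $\hi u$ if defined, to this list and use \eqref{eq:subst}.
For the second item, we first $\beta$-reduce the type of $\hi u$ to $\Pi\lo{x:A}.\,\hi U\,(\lo u\,\bar x)$.
\item \underline{Conversion}: Let $T\equiv T'$.
Both have a shape, and they have the same skeleton.
Lemmas~\ref{lem:wide} and~\ref{lem:sim} give $\lo T\equiv\lo{T'}$ in $\T$, and $\hi T\equiv\hi{T'}$ for double types.
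For kinds $\Pi\Delta.\,\Type$ and $\Pi\Delta'.\,\Type$, injectivity of products in $\T$ shows that $\lo\Delta$ and $\lo{\Delta'}$ are convertible entry by entry.
All items follow by the conversion rule of $\T$, whose target is well formed by the induction hypothesis for $T'$ and the first item. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orth}]
By Lemmas~\ref{lem:sim} and~\ref{lem:judg}, an infinite reduction from a well-typed term of $\T^\Sigma$ would give one from a well-typed term of $\T$.
Conservativity follows from Lemma~\ref{lem:judg}, because $\lo\cdot$ fixes the contexts and types of $\T$.

It remains to show local confluence on all terms, since Newman's lemma then applies to the reducts of any SN term.
Steps whose patterns do not overlap can be joined as usual; for a non-left-linear rule, we repeat the inner step in the other copies.
There are two kinds of overlap.
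In $\fst\,a\,(\mk\,a\,(\fst\,a\,m)\,(\snd\,a\,m))$ and its analogue for $\snd$, both steps give the same term.
In $\mk\,a\,(\fst\,a\,m)\,(\snd\,a\,m)$ with $m=\mk\,a\,x\,h$, each one-step reduct reduces to $m$.
\end{proof}

\section{Sort-Erasure Translations}
\label{sec:sort}

In this section, we return to the translation that motivated the pairs.

\begin{example}[Computational Hard-Sorted Logic]
The theory $\HFOL$ has $\Set$, $\Prop$, $\Prf$, $\imp$ and the rule for $\imp$ as in $\SFOL$, together with
\[
\El:\Set\to\Type \qquad \forall:\Pi a:\Set.\,(\El\,a\to\Prop)\to\Prop \qquad \Prf\,(\forall\,a\,p)\lra\Pi x:\El\,a.\,\Prf\,(p\,x).
\]
\end{example}

A \emph{theory morphism}~\cite{TR25} is a map $\mu$ that replaces each constant $\gamma:T$ of the source by a closed term of type or kind $\mu(T)$ in the target, such that $\mu(\ell)\equiv\mu(r)$ for each rule of the source.
Traversi\'e and Rabe observe that their own parameters violate the condition on the rule for $\forall$.
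We rule out all other parameters, including those that reinterpret $\Prop$ and $\Prf$.

\begin{theorem}[No Morphism]\label{thm:nomor}
In \lpr{} without $\eta$, let $\T$ be as in Theorem~\ref{thm:orth}, with no type-level rules besides the two of $\SFOL$.
Then there is no theory morphism from $\HFOL$ to $\T^\Sigma$.
In particular, there is none to $\SFOL'$.
\end{theorem}

Some restriction on type-level rules is needed, since the target could otherwise contain a copy of the source.

\begin{proof}
Suppose that $\mu$ is a morphism, and let $P$, $E$, $I$ and $G$ be the images of $\Prf$, $\El$, $\imp$ and $\forall$. Then
\[
P\,(I\,p\,q)\equiv P\,p\to P\,q \qquad\text{and}\qquad P\,(G\,a\,g)\equiv\Pi x:E\,a.\,P\,(g\,x).
\]
Write $A\sim B$ for $A^0\approx B^0$.
This equivalence is closed under substitution.
By Lemma~\ref{lem:wide}, it contains $\equiv$, and products are injective for $\approx$ and $\sim$.

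We first show that $P\,p\not\sim P\,q$ for distinct variables $p$ and $q$.
Otherwise, substituting $I\,q\,q$ for $p$ gives $(P\,q\to P\,q)\sim P\,q$.
Both types are well typed in the context $q:\mu(\Prop)$.
By Lemmas~\ref{lem:sim} and~\ref{lem:judg}, their read-backs are convertible and well typed in $\T$.
But $\lo{P\,q\to P\,q}$ is a product with domain $\lo{P\,q}$, so the normal form of $\lo{P\,q}$ would be a proper subterm of itself.

Next, contracting type-level head $\beta$-redexes gives
\[
P\,q\equiv\Pi x_1:C_1\ldots\Pi x_k:C_k.\,H,
\]
where $H$ is not a product and has no head $\beta$-redex.
This process ends, because each step removes an abstraction from the path through binder bodies and function parts, and substituting objects does not change that path.

We now nest more quantifiers than this fixed prefix can supply. Let
\[
Q=G\,a\,(\lambda x_1.\,\cdots\,G\,a\,(\lambda x_k.\,G\,a\,(\lambda x.\,G\,a\,(\lambda y.\,g\,x)))\cdots),
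\]
with all binders annotated by $E\,a$.
Unfolding $P\,Q$ in both ways and using injectivity $k$ times, we obtain
\[
H[q\leftarrow Q]\ \sim\ \Pi x:E\,a.\,\Pi y:E\,a.\,P\,(g\,x).
\]
By confluence, $(H[q\leftarrow Q])^0$ reduces to a product.
Given the form of $H$, the first product in this reduction is an instance $r^0\theta$ of the right-hand side of a type-level rule.
There are two cases.
\begin{itemize}
\item \underline{The rule for $\forall$}: The first two domains of $r^0\theta$ are $\tm$ and a type headed by $\#$.
Both are $\approx$-equivalent to $(E\,a)^0$.
This contradicts confluence, since neither head has a rule.
\item \underline{The rule for $\imp$}: The product $r^0\theta$ is not dependent.
So $(\Pi y:E\,a.\,P\,(g\,x))^0\approx B$ for a wide type $B$ in which the name $x$ is not free.
Substituting a fresh $x'$ for $x$ leaves $B$ unchanged, and injectivity gives $P\,(g\,x)\sim P\,(g\,x')$.
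As $\sim$ ignores typing, we may substitute $\lambda w:\tm.\,w$ for $g$.
We get $P\,x\sim P\,x'$, which we have excluded. \qedhere
\end{itemize}
\end{proof}

\section{Conclusion}

\paragraph{Summary}
Surjective pairing is not conservative over all $\lambda$-theories, and it need not even preserve consistency.
Untyped conversion carries this phenomenon into \lpr{} without $\eta$.
Among left-linear, type-preserving and terminating extensions of soft-sorted logic, the pairs of~\cite{TR25} are conservative when there is no critical pair, while a single overlap with no well-typed instance can lead to inconsistency.
Moreover, these pairs do not allow any morphism from computational hard-sorted logic into $\SFOL'$.

\paragraph{Open Questions}
We leave open whether Theorem~\ref{thm:orth} extends to theories that have critical pairs but are confluent on all terms.
We have also not treated \lpr{} with $\eta$, subject reduction and decidability of conversion for $\T^\Sigma$, or the pairs of~\cite[Section~6]{TR25}.
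Those pairs form a sort, so polymorphic constants can be instantiated with them, and our skeletons no longer apply.

\end{document}
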